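# The Worst-Case Price of the Maratos Effect: Two Thresholds for the Number of Auxiliary Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.**

When steps are judged by an exact penalty function, curvature of the constraints can cause good steps to be refused (the Maratos effect). Two standard remedies are to evaluate the functions at auxiliary points and to ask for decrease only over $m$ steps. We determine, up to one logarithmic factor, the best worst-case error attainable by any combination of the two.

The problems considered have unrestricted dimension, explicit constraints $v=q(u)$, and an objective whose dependence on $v$ is known. The reduced objective is convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$. The penalty parameter times the constraint curvature is bounded by a multiple of a number $\kappa\ge L$.

Let $Q=LR^2/\varepsilon$. For monotone methods allowed $K$ auxiliary evaluations, the number of evaluations needed for accuracy $\varepsilon$ is of order $\kappa R^2/\varepsilon$ until $K$ reaches the order of $Q^{1/3}$. It then falls by a factor $K$, up to a logarithm. It becomes independent of the penalty parameter only when $K$ reaches the order of $Q^{1/2}$, and no choice of $m$ lowers this second threshold. The lower bounds hold for randomized methods using all existing derivatives, already with one constraint. The upper bounds are attained by deterministic first order methods.

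**Key words:** constrained optimization, Maratos effect, exact penalty function, nonmonotone line search, evaluation complexity.

**AMS(MOS) subject classifications:** 90C30, 90C60, 65K05.

## 1. Introduction.

Suppose that the problem

$$\min f(x)\ \text{ s.t. }\ h(x)=0 \tag{P}$$

is solved by a method whose iterates are monitored, as in [10], by the exact penalty function

$$w(x)=f(x)+r\|h(x)\|_1 .$$

A step of length $\delta$ that satisfies the linearized constraints may add to $w$ an amount of order $r\beta\delta^2$, where $\beta$ measures the curvature of $h$. Maratos [12] observed that excellent steps can be refused for this reason. Mayne and Polak [13] correct the step by means of an evaluation at an auxiliary point. The watchdog technique [4] instead lets $w$ increase temporarily.

Panier and Tits [16] joined the correction to the nonmonotone line search of [7], with the aim of saving evaluations. They proved that, near a strong local minimizer, their method eventually makes no auxiliary evaluation and satisfies

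$$w(x_k)\le w(x_{k-m}) \tag{1.1}$$

with $m=4$. Other authors dispense with the correction by changing the acceptance test [1], [19] or the merit function [17].

These results describe the asymptotic behavior of particular algorithms. They do not say how many auxiliary evaluations are needed, or what is lost by making fewer. Known complexity bounds for exact penalty methods grow with $r$ [3], but they are upper bounds. The classical lower bounds [14], [15] allow a method to evaluate wherever it likes, so they do not see the Maratos effect. The usual monotone variants of accelerated methods [6] use an auxiliary point at every iteration. To our knowledge, it has not been shown that the Maratos effect has a cost that every algorithm must pay.

This paper shows that it has, and computes the cost on a class of problems. In this class the constraints are explicit, $v=q(u)$, the dependence of $f$ on $v$ is known, and the dimension is unrestricted. The reduced objective $f(u,q(u))$ is convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$. Finally, $2r\beta\le\kappa$, where $\kappa\ge L$.

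Allow a method $N$ evaluations, at most $K$ of them auxiliary, and require (1.1) of its iterates, with $1\le K,m\le N$. We prove that the best possible worst-case error is of order

$$R^2\left[\frac{L}{N^2}+\min\left\{\frac{L}{K^3},\frac{\kappa}{mN}\right\}+\min\left\{\frac{L}{K^2},\frac{\kappa}{mNK}\right\}\right], \tag{1.2}$$

up to a factor $\log(2K)$ in one range of the parameters (Theorem 3.11). For $m=1$ and $Q=LR^2/\varepsilon\ge1$ this gives the following counts, where $c$ and $C$ are absolute constants.

| Auxiliary evaluations allowed | Order of the number of evaluations needed for accuracy $\varepsilon$ |
|---|---|
| $1\le K\le cQ^{1/3}$ | $\kappa R^2/\varepsilon$, as if none were allowed |
| $CQ^{1/3}\le K\le cQ^{1/2}$ | $\kappa R^2/(K\varepsilon)$, up to a factor $\log (2K)$ |
| $K\ge CQ^{1/2}$ | $Q^{1/2}$, whatever the value of $r$ |

Thus the cost is freed from the penalty parameter only when there are, up to a constant, enough auxiliary evaluations to solve the problem without any iterates. The lower bounds carry over to every larger class of problems $(P)$. The upper bounds are claimed only for the class above.

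The lower bounds rest on the following observation. Suppose the constraint bends slightly, at a random place and in a random direction. A method that crosses this place must take very short steps, or risk a refused step, or give up part of the decrease of $w$ available to it. We design the objective so that of order $K$ such places must be crossed, one after another. The objective is a smoothed maximum of affine functions with hidden directions, a device taken from [9], [14], [18].

The upper bound in the middle range uses deliberate infeasibility to keep $w$ high. Progress in the reduced objective is thereby stored, and later pays for steps that would otherwise be refused. Auxiliary evaluations carry the long moves, and the iterates explore only small neighborhoods of them. The outer loop is related to accelerated proximal and level methods [8], [11]. The relation between the number of long moves and the size of the neighborhoods is the one found in [2] for ball optimization oracles.

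Section 2 describes the model and two algorithms. Upper and lower bounds are proved in Section 3 and applied to familiar acceptance rules in Section 4. Section 5 discusses the limits of the results.

## 2. The model and two algorithms.

Unmarked norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Fix $L,R,r>0$ and $\kappa\ge L$. We consider all problems $(P)$ in variables $x=(u,v)$, of any finite positive dimensions, that satisfy the following assumptions.

**A1.** $h(u,v)=v-q(u)$ and $f(u,v)=f_0(u)+\Psi(u,v)$, where $q,f_0,\Psi$ are continuously differentiable, $q(0)=0$, and $\sup\|\nabla_v\Psi\|_\infty<r$. The function $\Psi$ is known, while $f_0$ and $q$ are accessible only through evaluations.

**A2.** The reduced objective $\varphi(u)=f(u,q(u))$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $u^*$ with $\|u^*\|\le R$.

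**A3.** Each $\nabla q_i$ is $\beta_i$-Lipschitz, and $2r\sum_i\beta_i\le\kappa$.

One may think of $u$ as a design, of $q(u)$ as a simulated response, and of $\Psi$ as a known cost. By A1,

$$w(u,v)=\varphi(u)+\Psi(u,v)-\Psi(u,q(u))+r\|v-q(u)\|_1\ \ge\ \varphi(u). \tag{2.1}$$

Hence the minimum of $w$ is $\varphi^*=\varphi(u^*)$. An *evaluation* at $(u,v)$ returns $f$, $h$ and their first derivatives. It thus provides $\varphi(u)$, $\nabla\varphi(u)$, $q(u)$ and $q'(u)$, whatever $v$ is.

A *method with budget $(N,K,m)$*, where $1\le K,m\le N$, works as follows.

- It evaluates at $x_0=0$ and then at no more than $N$ further points, each chosen in any way from the earlier answers.
- After each answer, and before the next evaluation, it either accepts the point as the next iterate $x_k$ or declares it *auxiliary*. Refused trial points count as auxiliary.
- It may accept only if $w(x_k)\le W_k$. The *reference value* is $W_k=w(x_{k-m})$, with $x_k=x_0$ for $k<0$.
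- It declares at most $K$ points auxiliary, and finally returns a point $\hat x$, which need not have been evaluated.

Let $E(N,K,m)$ be the infimum, over such methods, of the supremum of $w(\hat x)-\varphi^*$ over the problems satisfying A1–A3. Rescaling $u$ by $R$ and $w$ by $LR^2$ replaces $\kappa$ by $\kappa/L$. Until Theorem 3.11 we therefore assume

$$L=R=1,\qquad \kappa\ge1 .$$

Both algorithms choose $u$ first and $v$ afterwards. Given an evaluated $u'$ and a new $u$, put $\hat q=q(u')+q'(u')(u-u')$ and

$$\hat w(v)=\varphi(u')+\langle\nabla\varphi(u'),u-u'\rangle+\Psi(u,v)-\Psi(u,\hat q)+r\|v-\hat q\|_1 . \tag{2.2}$$

This is a computable prediction of $w(u,v)$. The choice $v=\hat q$ satisfies the linearized constraints.

The points $u$ come from runs of Nesterov's method [15]. The *block* with starting point $y_0$ and parameter $\Lambda\ge2$ is the sequence

$$p_j=y_j-\frac1\Lambda\nabla\varphi(y_j),\qquad y_{j+1}=p_j+\frac{t_j-1}{t_{j+1}}(p_j-p_{j-1}). \tag{2.3}$$

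Here $p_{-1}=y_0$, $t_{-1}=0$, and $t_j$ is the positive root of $t_j^2-t_j=t_{j-1}^2$. Thus $t_0=1$ and $t_j\ge (j+2)/2$. Within a block, (2.2) is always used with $u=y_j$ and $u'=y_{j-1}$. The *best point* is the evaluated $u$ with the least value of $\varphi$ so far.

**Algorithm 2.1.**

*Parameter.* $\Lambda=8\kappa$.

*Step 1. Block.* Starting from the best point, take $m$ steps of (2.3). Evaluate at each $(y_j,\hat q)$, $j=1,\dots,m$, and accept it.

*Step 2. Termination.* When Step 1 has been performed $\lfloor N/m\rfloor$ times, return $(u,q(u))$, where $u$ is the best point. Otherwise repeat Step 1. □

The second algorithm is designed to reduce the error from $2\varepsilon$ to $\varepsilon$. It will be called several times within one run.

**Algorithm 2.2.**

*Parameters.* $\varepsilon>0$ and positive integers $\nu$ and $S$.

*Step 0. Initialization.* Let $\bar y$ be the best point. Set $z=0$ and $j=1$.

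*Step 1. Long move.* Start a *round* by setting

$$\theta=\frac{4j}{\nu^2},\qquad \rho^2=\frac{\theta^2}{\nu},\qquad \delta^2=\frac{128\rho^2\log_2\nu}{S^2},\qquad V=\varphi(\bar y)-\theta\varepsilon,$$

$$p=\bar y-\nabla\varphi(\bar y),\qquad y=(1-\theta)p+\theta z .$$

Call $\varphi(u)-V$ the *height* of $u$, and call $u$ *low* if its height is at most $\theta\varepsilon/2$. Make an auxiliary evaluation at $(y,0)$.

*i.* If $y$ is low, go to Step 3.

*ii.* Otherwise, if its height exceeds $\rho^2$, set $y'=y-\nabla\varphi(y)$ and go to Step 4.

*Step 2. Short moves.* Starting from $y$, take up to $S$ steps, arranged in blocks. A block that starts at height $\Delta$ uses $\Lambda=2+8\Delta/\delta^2$. It ends at its first point of height at most $\Delta/2$, where the next block starts. Treat each new point $u$ as follows.

*i.* If the step to $u$ is longer than $\delta$, make an auxiliary evaluation at $(u,0)$.

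*ii.* Otherwise choose $v$ with $\hat w(v)=W-\kappa\delta^2$, where $W$ is the current reference value. Evaluate at $(u,v)$ and accept it.

As soon as a low point is found, go to Step 3. If none is found in $S$ steps, let $y'$ be the last point and go to Step 4.

*Step 3. Success.* Replace $\bar y$ by the low point, increase $j$ by 1, and go to Step 5.

*Step 4. Failure.* Replace $z$ by $z+(y'-y)/\theta$.

*Step 5. Termination.* Stop if there have been $\nu$ successes or $\nu$ failures. Otherwise go to Step 1. □

**Remarks**

(i) In Step 2 *ii*, the variable $v$ is chosen to make $w$ nearly as large as is safe. This keeps future reference values high.

(ii) If $u$ is the best point, then $(u,q(u))$ is feasible and, by (2.1), passes every acceptance test. It could be made the last iterate at the cost of one more evaluation.

## 3. Complexity analysis.

### 3.1. Upper bounds.

**Lemma 3.1.**

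In (2.2), let $\|u-u'\|\le\delta$. Then

(i) $w(u,\hat q)\le\varphi(u)+\kappa\delta^2$;

(ii) if $W\ge\varphi(u)+\kappa\delta^2$, the equation $\hat w(v)=W-\kappa\delta^2$ has a solution, and every solution satisfies $W-2\kappa\delta^2\le w(u,v)\le W$.

**Proof.**

By A3, $2r\|q(u)-\hat q\|_1\le\kappa\delta^2/2$. Comparing (2.1) with (2.2) gives

$$|w(u,v)-\hat w(v)|\le\tfrac12\delta^2+\tfrac12\kappa\delta^2\le\kappa\delta^2\qquad\text{for all }v.$$

By convexity of $\varphi$, $\hat w(\hat q)\le\varphi(u)$. By A1, $\hat w$ is continuous and tends to infinity with $\|v\|$. Both claims follow. □

For $\Lambda\ge1$ define the convex, possibly infinite, function

$$F_\Lambda(X)=\sup_y\Big\{\varphi(y)+\langle\nabla\varphi(y),X-y\rangle+\frac{1}{2\Lambda}\|\nabla\varphi(y)\|^2\Big\}.$$

Clearly $F_\Lambda\le F_1$. With $y^+=y-\nabla\varphi(y)/\Lambda$, the definition gives

$$\varphi(y)\le F_\Lambda(X)+\frac\Lambda2\big(\|y-X\|^2-\|y^+-X\|^2\big). \tag{3.1}$$

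A convex function with a $\Lambda$-Lipschitz gradient satisfies, for all $y$ and $\tilde y$,

$$\varphi(y)\ge\varphi(\tilde y)+\langle\nabla\varphi(\tilde y),y-\tilde y\rangle+\frac1{2\Lambda}\|\nabla\varphi(y)-\nabla\varphi(\tilde y)\|^2$$

[15, Theorem 2.1.5]. Expanding the square and taking the supremum over $\tilde y$ yields

$$F_\Lambda(y^+)\le\varphi(y)-\frac1{2\Lambda}\|\nabla\varphi(y)\|^2,\qquad\text{and in particular}\quad F_\Lambda(u^*)\le\varphi^*. \tag{3.2}$$

The first two parts of the next lemma are versions, at the evaluated points, of standard estimates [5], [15].

**Lemma 3.2.**

Consider a block, and let $F_\Lambda(X)\le V$. Then

(i) $\varphi(y_j)\le V+2\Lambda\|y_0-X\|^2/(j+2)^2$ for $j\ge0$;

(ii) $\varphi(y_j)+\frac\Lambda8\|y_j-y_{j-1}\|^2\le\varphi(y_0)$ for $j\ge1$;

(iii) if $j\ge1$, $\Delta\ge0$, and $\varphi(y_i)\ge V+\Delta$ for $0\le i<j$, then

$$\|y_j-X\|^2\le\|y_0-X\|^2-\frac{\Delta j^2}{4\Lambda}.$$

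**Proof.**

Set $z_0=y_0$ and $z_{j+1}=t_jp_j-(t_j-1)p_{j-1}$. By (2.3), $t_jy_j=(t_j-1)p_{j-1}+z_j$. Apply (3.1) at $y_j$, with $(1-1/t_j)p_{j-1}+X/t_j$ in place of $X$. Convexity of $F_\Lambda$ and (3.2) give

$$t_j^2(\varphi(y_j)-V)\le t_{j-1}^2(\varphi(y_{j-1})-V)+\frac\Lambda2\big(\|z_j-X\|^2-\|z_{j+1}-X\|^2\big),$$

where the first term on the right is absent for $j=0$. Summing, we obtain

$$t_j^2(\varphi(y_j)-V)\le\frac\Lambda2\big(\|y_0-X\|^2-\|z_{j+1}-X\|^2\big), \tag{3.3}$$

which implies (i).

Next, (3.1) with $X=p_{j-1}$ gives, for $j\ge1$,

$$\varphi(y_j)+\frac\Lambda2\|p_j-p_{j-1}\|^2\le\varphi(y_{j-1})+\frac\Lambda2\|y_j-p_{j-1}\|^2 .$$

We have $y_1=p_0$, and $\|y_j-p_{j-1}\|\le\|p_{j-1}-p_{j-2}\|$ for $j\ge2$. By induction, the left side is at most $\varphi(y_0)$. Since $\|p_j-p_{j-1}\|\ge(1-1/\Lambda)\|y_j-y_{j-1}\|$ and $\Lambda\ge2$, (ii) follows.

Under the hypothesis of (iii), (3.3) gives

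$$\|z_{i+1}-X\|^2\le\|y_0-X\|^2-2\Delta t_i^2/\Lambda\qquad(0\le i<j).$$

The point $p_{j-1}$ is the convex combination $t_{j-1}^{-2}\sum_{i<j}t_iz_{i+1}$. Also $t_i^3=t_i^2(t_i^2-t_{i-1}^2)\ge\frac12(t_i^4-t_{i-1}^4)$, so that $\sum_{i<j}t_i^3\ge\frac12t_{j-1}^4$. Hence both $p_{j-1}$ and $z_j$ have squared distance from $X$ at most $\|y_0-X\|^2-\Delta t_{j-1}^2/\Lambda$. The point $y_j$ lies on the segment joining them, and $t_{j-1}\ge j/2$. □

**Proposition 3.3.**

Algorithm 2.1 makes no auxiliary evaluation, satisfies (1.1), and has error at most $128\kappa/(mN)$.

**Proof.**

By Lemmas 3.1(i) and 3.2(ii), every iterate of a block satisfies $w\le\varphi(y_0)$. By (2.1), $\varphi(y_0)$ does not exceed the value of $w$ at any iterate preceding the block. A block has $m$ iterates, so (1.1) holds.

Lemma 3.2(iii), with $X=u^*$, $V=\varphi^*$ and $\Delta=0$, shows that all evaluated $u$ satisfy $\|u-u^*\|\le1$. Let $e_i$ be the error of the best point after $i$ blocks. In block $i$, let $a=\|\nabla\varphi(y_0)\|$ and $X=(1-\theta)p_0+\theta u^*$ with $\theta\in[0,1]$. Then

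$$F_\Lambda(X)\le\varphi^*+(1-\theta)\Big(e_{i-1}-\frac{a^2}{2\Lambda}\Big),\qquad\|y_0-X\|^2\le\frac{2(1-\theta)a^2}{\Lambda^2}+2\theta^2 .$$

Since $4/(m+2)^2<1/2$, Lemma 3.2(i) gives $e_i\le(1-\theta)e_{i-1}+4\Lambda\theta^2/m^2$. With $\theta=2/(i+1)$, induction yields $e_i\le16\Lambda/(m^2(i+1))$ for $i\ge1$. At termination $i+1>N/m$. □

**Proposition 3.4.**

Let $M=\nu S$, and suppose that

$$1\ \ge\ \varepsilon\ \ge\ 2^{14}\left\{\frac1{\nu^3}+\frac1{M^2}+\frac{\kappa\log_2\nu}{\nu}\Big(\frac1{M^2}+\frac1{mM}\Big)\right\}. \tag{3.4}$$

Then Algorithm 2.2 is well defined and satisfies (1.1). It makes at most $2\nu(S+1)$ evaluations, of which at most $4\nu$ are auxiliary. If the best point has error at most $2\varepsilon$ at the start, it has error at most $\varepsilon$ at the end.

**Proof.**

By (3.4), $\nu\ge4$. Since $j\le\nu$ in every round, $\theta\le4/\nu\le1$.

*Counts.* There are fewer than $2\nu$ rounds. By Lemma 3.2(ii), a step longer than $\delta$ reaches a height below $\Delta-\Lambda\delta^2/8<0$, and so ends the round. Each round thus has at most $S+1$ evaluations, at most two of them auxiliary.

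*Acceptance.* Let $B$ be the initial value of $\varphi(\bar y)$. The $i$th success lowers $\varphi(\bar y)$ by at least $2i\varepsilon/\nu^2$. In a round with index $j$ we therefore have

$$V\le B-\frac{j^2\varepsilon}{\nu^2}=B-\frac{\varepsilon\nu^3}{16}\rho^2 .$$

By Lemma 3.2(ii), every point $u$ generated in Step 2 satisfies $\varphi(u)\le\varphi(y)\le V+\rho^2$.

We verify the hypothesis of Lemma 3.1(ii) by induction on the iterates. Those accepted before the call have $w\ge B$. The call produces at most $2M$ iterates, and $\delta$ never decreases during it. By the induction hypothesis, each of its earlier iterates lies at most $2\kappa\delta^2$ below its reference value. Following reference values back $m$ indices at a time, we get

$$W\ge B-4\kappa\delta^2M/m .$$

It therefore suffices to show that

$$\rho^2+\kappa\delta^2(1+4M/m)\le\varepsilon\nu^3\rho^2/16 .$$

The second term on the left equals $128\rho^2\kappa\nu^2(\log_2\nu)\big(M^{-2}+4/(mM)\big)$. By (3.4), each of the two terms is at most $\varepsilon\nu^3\rho^2/32$. So Step 2 *ii* can always be carried out, and its point passes the test.

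*Progress.* A total of $\nu$ successes lowers $\varphi(\bar y)$ by more than $\varepsilon$, which is enough. Suppose instead that there are $\nu$ failures and that every evaluated point has error greater than $\varepsilon$. In a failed round put $X=(1-\theta)p+\theta u^*$. For all $\Lambda\ge1$, (3.2) gives

$$F_\Lambda(X)\le F_1(X)\le(1-\theta)\varphi(\bar y)+\theta\varphi^*\le V .$$

We claim that

$$\|y'-X\|^2<\|y-X\|^2-\rho^2 . \tag{3.5}$$

For a failure in Step 1 this follows from (3.1) with $\Lambda=1$.

For a failure in Step 2, let the blocks have starting heights $\Delta_i$, parameters $\Lambda_i$ and lengths $n_i$, so that $\sum n_i=S$. The $\Delta_i$ lie in $(\theta\varepsilon/2,\rho^2]$, and each is at most half the preceding one. Hence $\sum1/\Delta_i\le4/(\theta\varepsilon)$. Moreover, by (3.4),

$$\frac{\rho^2}{\theta\varepsilon}\le\frac4{\nu^2\varepsilon}\le2^{-12}\min\{\nu,S^2\},$$

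so there are at most $\log_2\nu$ blocks. Consequently

$$\sum_i\frac{8\Lambda_i}{\Delta_i}=\sum_i\Big(\frac{16}{\Delta_i}+\frac{64}{\delta^2}\Big)\le\frac{64}{\theta\varepsilon}+\frac{S^2}{2\rho^2}<\frac{S^2}{\rho^2}.$$

Apply Lemma 3.2(iii) to each block, with $\Delta=\Delta_i/2$. By the Cauchy–Schwarz inequality,

$$\|y-X\|^2-\|y'-X\|^2\ge\sum_i\frac{\Delta_in_i^2}{8\Lambda_i}\ge\frac{S^2}{\sum_i8\Lambda_i/\Delta_i}>\rho^2 .$$

This proves (3.5).

Now $y-X=\theta(z-u^*)$ before Step 4, and $y'-X=\theta(z-u^*)$ after it. So each failure lowers $\|z-u^*\|^2$ by more than $\rho^2/\theta^2=1/\nu$. This quantity is initially at most 1, so $\nu$ failures are impossible. □

**Theorem 3.5.**

$$E(N,K,m)\le C\min\left\{\frac{\kappa}{mN},\ \ \frac1{K^2},\ \ \frac1{K^3}+\frac1{N^2}+\frac{\kappa\log(2K)}{mNK}\right\}.$$

**Proof.**

The first bound is Proposition 3.3. For the second, run one block of $K$ steps with $\Lambda=2$, declare every point auxiliary, and use Lemma 3.2(i) with $X=u^*$.

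For the third, let $\varepsilon$ be $C_1$ times the third expression, where $C_1\ge4000$ is a large constant. The initial error is at most $1/2$, so we may assume $\varepsilon<1/2$. Let $I$ be the largest integer with $2^I\varepsilon<1/2$. For $i=I,I-1,\dots,0$, call Algorithm 2.2 with parameters

$$\varepsilon_i=2^i\varepsilon,\qquad\nu_i=\lfloor2^{-i/3}K/20\rfloor,\qquad S=\lfloor N/K\rfloor .$$

Since $2^iC_1/K^3<1/2$, we have $2^{-i/3}K\ge20$. It follows that $\nu_i\ge2^{-i/3}K/40$ and $\nu_iS\ge2^{-i/3}N/80$. As $m\le N$, the right side of (3.4) is at most $C2^i\varepsilon/C_1$. Thus (3.4) holds for every call if $C_1$ is large enough.

The initial error is at most $2\varepsilon_I$, so by Proposition 3.4 the final best point $u$ has error at most $\varepsilon$. Return $(u,q(u))$. Since $\sum\nu_i\le K/4$, there are at most $K$ auxiliary evaluations and at most $K(S+1)/2\le N$ evaluations in all. □

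### 3.2. Lower bounds.

We now give the method more power. It may be randomized, and $K$ need only bound the expected number of auxiliary evaluations on each problem. An evaluation may return all derivatives of $f$ and $h$, of any order, that exist at the point. The only property of evaluations that we use is that two problems which coincide near a point give the same answer there.

Call $W_k-w(x_k)\ge0$ the *slack* of the iterate $x_k$. The value $W_k$ is known before $x_k$ is evaluated. By induction and by telescoping, respectively,

$$W_k\le w(x_0),\qquad\sum_{k\ge1}\big(W_k-w(x_k)\big)\le m\big(w(x_0)-\varphi^*\big). \tag{3.6}$$

Nothing else about the reference values will be used.

**Parameters.** Let $n=32K$, $\ell=1/(10n)$ and $s_j=j\ell$. We treat two cases together:

$$\text{Case I:}\qquad g=c_0\min\Big\{\frac1{K^3},\frac\kappa{mN}\Big\},\qquad b=160ng;$$

$$\text{Case II:}\qquad g=c_0\min\Big\{\frac1{K^2},\frac\kappa{mNK}\Big\},\qquad b=g\max\Big\{1,\frac{C_0m}\kappa\Big\}.$$

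The absolute constant $C_0$ is taken large, and then $c_0$ is taken small. Put $\gamma=b\sqrt n$, so that $g\le b\le\gamma$. For small $c_0$,

$$\gamma^2\le\tfrac1{400}\min\{b\ell,\,g\},\qquad\text{and hence}\quad\gamma\le\tfrac1{400}. \tag{3.7}$$

Indeed, in Case I, $b\ell=16g$ and $\gamma^2/g=160^2n^3g\le Cc_0$. In Case II, using $K,m\le N$ and $\kappa\ge1$,

$$\frac{\gamma^2}{b\ell}=10n^2b\le C(1+C_0)c_0,\qquad\frac{\gamma^2}g=ng\max\Big\{1,\frac{C_0^2m^2}{\kappa^2}\Big\}\le C(1+C_0^2)c_0 .$$

**The objective.** Let $u=(u_0,u_1,\dots,u_D)$, where $D=\lceil64n^2(N+1)/\gamma^2\rceil$. Since $g\ge c_0/N^3$, this dimension is polynomial in $N$. Draw $\pi_1,\dots,\pi_n$ independently and uniformly from $\{1,\dots,D\}$. For $1\le j\le n$ and $0\le i\le n$ define

$$A_j(u)=b(u_0-s_j)+\gamma u_{\pi_j},\qquad G_i(u)=\max\big\{0,\ 4\gamma(\|u\|-\tfrac12),\ A_1(u),\dots,A_i(u)\big\},$$

$$U_i(u)=G_i(u)-gu_0,\qquad\varphi_i(u)=\min_y\big\{U_i(y)+\tfrac12\|y-u\|^2\big\},\qquad\varphi=\varphi_n .$$

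The functions $A_j$, $G_i$ and $U_i$ are convex, with Lipschitz constants $2\gamma$, $4\gamma$ and $5\gamma$. We use the following standard properties of the Moreau envelope $\varphi_i$. It is convex, its gradient is 1-Lipschitz and bounded by $5\gamma$, and it has the same minimizers and minimum as $U_i$. Moreover,

$$U_i-13\gamma^2\le\varphi_i\le U_i . \tag{3.8}$$

The minimizing $y$ lies within $5\gamma$ of $u$. So if $G_i=G_n$ on the ball $B(u,6\gamma)$, then $\varphi_i=\varphi$ near $u$. Note also that $\varphi_0\le\varphi_1\le\dots\le\varphi_n$.

**The constraint.** Define

$$\sigma(u)=u_0\quad\text{in Case I},\qquad\sigma(u)=u_0-\frac{\varphi(u)+gu_0}{b}\quad\text{in Case II}.$$

Put $a=5120\,mg$ and $\delta=1/(5120N)$, so that $\delta\le\ell$. Let $H$ vanish on $(-\infty,0]$ and satisfy $H'(s)=\min\{1,s/\delta\}$ for $s\ge0$. Fix a smooth function $\chi$ equal to 1 on $(-\infty,\frac18]$ and to 0 on $[\frac14,\infty)$.

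Independently of each other and of the $\pi_j$, draw uniform signs $\xi_j=\pm1$ and points $\tau_j$ uniform on $[s_j-\ell/2,\,s_j-\ell/4]$. Set

$$\Omega(s)=a\sum_{j=1}^n\xi_j\,\chi\Big(\frac{s-s_j}\ell\Big)H(s-\tau_j).$$

The $j$th term is supported in $I_j=[s_j-\ell/2,\,s_j+\ell/4]$, and these intervals are disjoint. The random problem has a scalar variable $v$, objective $f(u,v)=\varphi(u)$, and $q(u)=\Omega(\sigma(u))/r$. Thus $\Psi=0$ and

$$w(u,v)=\varphi(u)+|rv-\Omega(\sigma(u))| .$$

**Lemma 3.6.**

Every realization satisfies A1–A3, with $w(x_0)\le0$ and $-g/2\le\varphi^*\le-g/4$. The same holds if $\varphi$ is replaced throughout by some $\varphi_i$, or if one term of $\Omega$ is deleted. Furthermore, $\varphi=\varphi_0$ near the origin and $\sigma(0)<\ell/2$.

**Proof.**

For $\|u\|\ge1$ we have $4\gamma(\|u\|-\frac12)\ge2\gamma\|u\|>A_j(u)$, so

$$G_i(u)=G_0(u)\quad\text{and}\quad U_i(u)\ge\gamma\qquad(\|u\|\ge1). \tag{3.9}$$

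Everywhere $G_i(u)\ge g(u_0-\frac12)$, so $U_i\ge-g/2$. At the point with $u_0=\frac14$, $u_{\pi_j}=-1/(4\sqrt n)$ for all $j$, and other coordinates zero, $U_i=-g/4$. This proves A2 and the bounds on $\varphi^*$.

On $B(0,6\gamma)$ we have $A_j\le-b\ell+12\gamma^2<0$, so $\varphi=\varphi_0$ near 0. By (3.7) and (3.8), $\sigma(0)\le13\gamma^2/b<\ell/2$. Hence $q(0)=0$ and $w(x_0)=\varphi(0)\le0$.

It remains to check A3. The supports are disjoint, $H(s-\tau_j)\le\ell$ on $I_j$, and $\delta\le\ell$. So $|\Omega'|\le Ca$ and $\Omega'$ is $(Ca/\delta)$-Lipschitz. In Case I, the gradient of $\Omega\circ\sigma$ therefore has Lipschitz constant at most $CmNg\le Cc_0\kappa$. In Case II, $\|\nabla\sigma\|\le7\sqrt n$ and $\nabla\sigma$ is $(1/b)$-Lipschitz, so that constant is at most

$$Ca\Big(\frac n\delta+\frac1b\Big)\le C\Big(c_0+\frac1{C_0}\Big)\kappa .$$

In both cases it is at most $\kappa/2$ for suitable $C_0$ and $c_0$. All these arguments apply unchanged to the modified problems. □

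We divide the run after $x_0$ into *stages*, starting with stage 1. Stage $i\le n$ ends with the first point evaluated in it such that

$$\|u\|<2\quad\text{and}\quad A_i(u)\ge G_{i-1}(u)-36\gamma^2 .$$

A point proposed during stage $i\le n$, for evaluation or as the output, is *regular* if $\|u\|\ge2$ or if $|u_{\pi_j}|\le\gamma$ for all $j\ge i$. Points proposed after stage $n$ are regular by convention.

**Lemma 3.7.**

Let $x=(u,v)$ be a regular point proposed in stage $i\le n$.

(i) Near $u$, $\varphi=\varphi_i$. If $x$ is evaluated and does not end the stage, then $\varphi=\varphi_{i-1}$ near $u$.

(ii) If $x$ is accepted, then $\sigma(u)\le s_i+\ell/8$.

(iii) If $x$ ends the stage, then $\sigma(u)\ge s_i-\ell/8$.

(iv) $\varphi(u)-\varphi^*\ge g/10$.

**Proof.**

Suppose $\|u\|\ge2$. Then (3.9) gives (i), and with (3.8) it gives $\varphi(u)>0$. So (iv) holds and, by (3.6), $x$ cannot be accepted. Nor can it end the stage. Assume from now on that $\|u\|<2$.

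(i) On $B(u,6\gamma)$, regularity gives $A_j-A_i\le-b\ell+14\gamma^2<0$ for $j>i$. Hence $G_n=G_i$ on this ball. If $x$ does not end the stage, the $6\gamma$-Lipschitz function $A_i-G_{i-1}$ is negative on the ball, so $G_i=G_{i-1}$ there.

(ii) We have $G_n(u)\ge A_i(u)\ge b(u_0-s_i)-\gamma^2$. By (3.7) and (3.8),

$$u_0-\frac{\varphi(u)+gu_0}b\le s_i+\frac{14\gamma^2}b\le s_i+\frac\ell{16}.$$

This settles Case II. In Case I, acceptance implies $\varphi(u)\le w(x_0)\le0$, and hence $\|u\|<1$ by (3.8) and (3.9). Then $(\varphi(u)+gu_0)/b\le g/b=\ell/16$, and the claim follows.

(iii) Here $G_n(u)=G_i(u)\le A_i(u)+36\gamma^2\le b(u_0-s_i)+37\gamma^2$. In both cases

$$\sigma(u)\ge u_0-G_n(u)/b\ge s_i-37\gamma^2/b\ge s_i-\ell/8 .$$

(iv) Since $G_n\ge\max\{0,A_i\}$ and $g\le b$, we have $G_n(u)\ge(g/b)A_i(u)\ge g(u_0-s_i)-\gamma^2$. As $s_i\le\frac1{10}$, this gives $\varphi(u)\ge-g/10-14\gamma^2$. Now use (3.7) and $\varphi^*\le-g/4$. □

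**Lemma 3.8.**

With probability at least $15/16$, all proposed points are regular.

**Proof.**

Fix the random choices of the method. Suppose that the first irregular point is proposed in stage $i$. By Lemmas 3.6 and 3.7(i) and the ordering of the $\varphi_j$, we have $\varphi=\varphi_{i-1}$ near every earlier point. The irregular point is therefore one of the at most $N+1$ points that the method proposes on the problem built from $\varphi_{i-1}$.

Those points are independent of $\pi_i,\dots,\pi_n$. A vector of norm less than 2 has at most $4/\gamma^2$ coordinates exceeding $\gamma$ in modulus. Summing over $i$, over the points, and over $j\ge i$, we bound the probability of an irregular point by $4n^2(N+1)/(\gamma^2D)\le1/16$. □

Put $T=N/K$ and $\eta=mg/(2K)$. Call stage $i$ *cheap* if all of the following hold:

(a) the stage is completed, and all points evaluated up to its end are regular;

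(b) no point evaluated before the stage has $\sigma(u)\in I_i$;

(c) the stage contains at most $T$ evaluations, none of them auxiliary;

(d) the slacks of its iterates add up to at most $\eta$.

The curvature of the constraint enters through the next result.

**Proposition 3.9.**

Each stage is cheap with probability at most $3/4$.

**Proof.**

Fix the random choices of the method and all the random data except $(\tau_i,\xi_i)$, which we write as $(\tau,\xi)$. Let $P^\circ$ be the problem with the $i$th term of $\Omega$ deleted, and let $w^\circ$ be its penalty function. The run on $P^\circ$ does not depend on $(\tau,\xi)$. The actual problem coincides with $P^\circ$ near every point with $\sigma(u)\notin[\tau,\,s_i+\ell/4]$.

If stage $i$ is cheap, then by (b) the two runs agree before that stage. We may thus assume that the run on $P^\circ$ evaluates a point in stage $i$. List its evaluated points from the start of that stage as $\zeta_1,\dots,\zeta_J$. Stop the list at the first point that is auxiliary, or brings the sum of the listed slacks above $\eta$, or is the $\lfloor T\rfloor$th, or is the last of the run.

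Let $\sigma_j$ be the value of $\sigma$ at $\zeta_j$. Let $\eta_j$ be the reference value in force when $\zeta_j$ is proposed, minus $w^\circ(\zeta_j)$. Then

$$J\le T,\qquad\eta_j\ge0\ \ (j<J),\qquad\sum_{j<J}\eta_j\le\eta .$$

Suppose that the stage is cheap for $(\tau,\xi)$. By Lemma 3.7, all its points have $\sigma\le s_i+\ell/8$, and its last point has $\sigma>\tau$. So it has a first point with $\sigma\ge\tau$, and the two runs agree until that point has been proposed. By (c) and (d), that point is $\zeta_j$ for some $j\le J$. This $j$ is the first index with $\sigma_j\ge\tau$, so it does not depend on $\xi$.

At $\zeta_j$ the factor $\chi$ in the $i$th term equals 1. For at least one of the two signs $\xi$ we therefore have

$$w(\zeta_j)=w^\circ(\zeta_j)+aH(\sigma_j-\tau).$$

Hence, if the stage is cheap for both $(\tau,1)$ and $(\tau,-1)$, there is a $j\le J$ with

$$\tau\le\sigma_j,\qquad0\le\eta_j-aH(\sigma_j-\tau)\le\eta . \tag{3.10}$$

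Since $H'=1$ beyond $\delta$, the set of $s\ge0$ for which $aH(s)$ lies in a given interval of length $\lambda$ has measure at most $\delta+\lambda/a$. For $j<J$, (3.10) confines $aH(\sigma_j-\tau)$ to $[0,\eta_j]$. For $j=J$, it confines it to an interval of length $\eta$. The values of $\tau$ satisfying (3.10) for some $j$ thus have measure at most

$$T\delta+\frac{2\eta}a=\frac1{2560K}=\frac\ell8 .$$

This is half the length of the range of $\tau$. For all other $\tau$, at most one sign makes the stage cheap. The probability is therefore at most $\frac12+\frac14$. □

**Theorem 3.10.**

For every method with budget $(N,K,m)$, even with the extra powers granted in this subsection, there is a problem satisfying A1–A3, with one constraint and dimension polynomial in $N$, on which the expected error is at least

$$c\left[\frac1{N^2}+\min\Big\{\frac1{K^3},\frac\kappa{mN}\Big\}+\min\Big\{\frac1{K^2},\frac\kappa{mNK}\Big\}\right].$$

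**Proof.**

Consider either case of the construction. Let $Z$ be the number of auxiliary evaluations, and let $\mathcal A$ be the event that all points are regular and all $n$ stages are completed. On $\mathcal A$ we count the stages that are not cheap.

- By Lemmas 3.6 and 3.7(ii), a point evaluated before stage $i$ with $\sigma(u)\in I_i$ is auxiliary. The $I_i$ are disjoint, so (b) fails for at most $Z$ stages.
- Condition (c) fails for at most $Z+N/T=Z+K$ stages.
- By (3.6) and Lemma 3.6, the total slack is at most $mg/2$. So (d) fails for at most $K$ stages.

Hence $n\mathbf 1_{\mathcal A}$ is at most the number of cheap stages plus $2Z+2K$. Taking expectations and using Proposition 3.9, we get

$$\Pr(\mathcal A)\le\frac34+\frac{4K}n=\frac78 .$$

By Lemma 3.8, with probability at least $1/16$ the output is a regular point proposed in some stage $i\le n$. By Lemma 3.7(iv) and (2.1), the expected error is then at least $g/160$. The same is therefore true for some realization of the problem.

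Cases I and II give the second and third terms. Any method becomes one with budget $(N,N,1)$ if all its points are declared auxiliary. Case II for that budget gives the first term, since $\kappa\ge1$. The largest of the three terms is at least a third of their sum. □

We now undo the normalization and combine Theorems 3.5 and 3.10. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3.11.**

Consider the class A1–A3 with $\kappa\ge L$. Let $1\le K,m\le N$ and $\mu=mNL/\kappa$.

(i) If $K\le\mu^{1/3}$, then $E(N,K,m)\asymp\kappa R^2/(mN)$. This order is attained without auxiliary evaluations.

(ii) If $\mu^{1/3}<K<\mu$, then

$$c\Big(\frac1{K^3}+\frac1{N^2}+\frac1{\mu K}\Big)\le\frac{E(N,K,m)}{LR^2}\le C\Big(\frac1{K^3}+\frac1{N^2}+\frac{\log(2K)}{\mu K}\Big).$$

(iii) If $K\ge\mu$, then $E(N,K,m)\asymp LR^2/K^2$. This order is attained with auxiliary evaluations alone.

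The same bounds hold for the expected error of randomized methods that use all existing derivatives.

**Proof.**

After normalization, the two minima in Theorem 3.10 are $\min\{K^{-3},\mu^{-1}\}$ and $\min\{K^{-2},(\mu K)^{-1}\}$. In case (i) the first equals $\mu^{-1}$. In case (ii) they equal $K^{-3}$ and $(\mu K)^{-1}$. In case (iii) the second equals $K^{-2}$. The upper bounds are, respectively, the first, third and second bounds of Theorem 3.5. □

## 4. Some examples.

We keep the class A1–A3 with $\kappa\ge L$, and put $Q=LR^2/\varepsilon\ge1$. An allowance $K>N$ is read as $K=N$, which only strengthens the lower bounds below.

**Example 4.1. Monotone methods.**

Let $m=1$, and let $N^*$ be the least $N$ for which error $\varepsilon$ can be guaranteed.

If $1\le K\le cQ^{1/3}$, the quantity $LR^2/K^3$ is a large multiple of $\varepsilon$. Theorem 3.10 then forces $N^*\ge c\kappa R^2/\varepsilon$, and Algorithm 2.1 attains this order.

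If $K\le cQ^{1/2}$, the same argument with the last term of (1.2) gives $N^*\ge c\kappa R^2/(K\varepsilon)$. If also $K\ge CQ^{1/3}$, take $N$ to be a large multiple of $\kappa R^2\log(2K)/(K\varepsilon)$. This $N$ exceeds both $K$ and a large multiple of $Q^{1/2}$, so the third bound of Theorem 3.5 is at most $\varepsilon$.

If $K\ge CQ^{1/2}$, the second bound of Theorem 3.5 and the first term of Theorem 3.10 give $N^*\asymp Q^{1/2}$.

This proves the table of Section 1. At the first threshold, multiplying $K$ by a constant divides the cost by a factor of order at least $Q^{1/3}/\log Q$, for large $Q$.

**Example 4.2. Line searches based on a maximum.**

The tests in [7] and [16] compare a trial value with the largest of several past values. They do not enforce (1.1) with a small $m$ at every iteration. When the predicted change is nonpositive, however, they do ensure $w(x_k)\le w(x_0)$, which is (1.1) with $m=N$. Theorem 3.10 shows that any method whose iterates stay in this level set needs

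$$N\ge c\Big(\frac{\kappa R^2}{\varepsilon}\Big)^{1/2}\ \text{ if }K\le cQ^{1/3},\qquad N\ge c\Big(\frac{\kappa R^2}{K\varepsilon}\Big)^{1/2}\ \text{ if }K\le cQ^{1/2}.$$

Below the second threshold, therefore, no length of memory makes the cost independent of $r$, even with exact Hessians.

**Example 4.3. Line searches based on an average.**

The reference values of Zhang and Hager [20] have the form

$$W_1=w(x_0),\qquad W_{k+1}=W_k-\frac{W_k-w(x_k)}{m_k},\qquad m_k\ge1 .$$

If $m_k\le m$ for all $k$, then (3.6) holds. The lower bound of Theorem 3.10 thus applies to these rules with the same $m$.

## 5. Concluding remarks

On the class studied here, the Maratos effect cannot be removed by a better search direction. It comes from having to keep a nonsmooth merit function under control without knowing how the constraints will bend. Memory divides the resulting error term by $m$. Auxiliary evaluations do not change the order of the cost until there are about $(LR^2/\varepsilon)^{1/3}$ of them, and they remove its dependence on $r$ only when there are about $(LR^2/\varepsilon)^{1/2}$.

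This does not conflict with the theorem of Panier and Tits, which concerns the tail of a run on one smooth problem with a strong minimizer. The hard problems above depend on the budget, have large dimension, and are required only to have Lipschitz gradients. The lower bounds also concern the penalty function $w$, and say nothing against merit functions such as that of [17].

The algorithms are meant to establish the bounds. They use the constants of the class, and they satisfy (1.1) without an Armijo term. Three questions are left open: whether the logarithm in Theorem 3.11(ii) is necessary, what the exact order is for $\kappa<L$, and whether the upper bounds extend to implicit constraints.
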